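# On the determination of solution operators of pointwise monotone PDEs and VIs by one line of loads, with applications to optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dirichlet problems $Ly+\beta(x,y)\ni u$. Here $L$ is a scalar elliptic or parabolic operator in divergence form with symmetric, time-independent coefficients, and $\beta$ is a monotone graph acting pointwise. No convexity of the solution operator is assumed. Fix a bounded load $e\ge0$. If two solution operators for the same $L$ are uniformly $\varepsilon$-close on the loads $se$, $|s|\le1$, with $\varepsilon$ small, then they are $C\varepsilon^{1/3}$-close on all loads with $|u|\le e$. The constant is independent of the non-linearities, and the exponent is optimal. It follows that directional differentiability in the two directions $\pm1$ implies directional differentiability in all directions. For elliptic problems with unconstrained distributed controls, the same line of loads yields a strong stationarity system. This system is equivalent to first-order stationarity and needs neither structural assumptions on the solution nor directional differentiability.

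*Key words and phrases.* PDE-constrained optimization, variational inequality, K-convexity, Kato's inequality, sensitivity analysis, strong stationarity.

## 1 Introduction

Optimality conditions for problems governed by non-smooth partial differential equations (PDEs) or variational inequalities (VIs) rest on the first-order behavior of the control-to-state map $S$. Hintermüller and Stengl [HS21] describe this behavior when $S$ is $K$-convex, which in their examples means convex for the pointwise order. For concave non-linearities and for the obstacle problem, they compute the subdifferential of $\langle y^*,S(\cdot)\rangle$ with $y^*\ge0$. In both cases the answer consists of solutions of $-\Delta p+mp=y^*$ for certain measures $m$. Their appendix recalls that convergence of such measures can be tested with the single load $1$.

Convexity is lost as soon as a second obstacle or a friction term is present. We show that testing with one load has a non-linear counterpart that survives this loss and can replace convexity in the first-order theory. For $Ly+\beta(x,y)\ni u$, the curve $s\mapsto S(se)$ determines $S$ on all loads supported in $\{e>0\}$. If $\beta$ is smooth and the curve is known exactly, this is elementary, since one can read off $\beta$ by applying $L$. The point of our main result, Theorem 5, is stability in the supremum norm, uniformly over all monotone graphs. Its Hölder exponent $1/3$ is optimal already for $K$-convex operators in one dimension (Proposition 7).

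Because the estimate is uniform, it applies to difference quotients of $S$. Directional differentiability is classical for elliptic obstacle problems [Mig76, Har77]. For general elliptic VIs it is characterized by second-order epi-differentiability of the non-smooth term [Do92, CW20], a condition that involves all directions. For friction problems, differentiability and strong stationarity have been obtained under structural assumptions on the solution [DM16, CM19]. The parabolic problem with one obstacle was treated by pointwise convexity in [Chr19]. Two obstacles were recently treated in [BC26], for the heat operator on convex or $C^{1,1}$ domains in dimension $d\le3$. We obtain the following.

- Directional and Gâteaux differentiability of $S$ at $u$ are decided by the curve $s\mapsto S(u+s)$ (Theorem 8). Hence $S$ is Gâteaux differentiable at almost every point of *every* such line (Corollary 9).
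- In the elliptic case, the directional derivative is described by two capacitary measures whenever it exists (Theorem 10).
- The solution operator of the bilateral parabolic obstacle problem is directionally differentiable in $L^2$ in every dimension, on every bounded domain and for measurable coefficients. The obstacles need the usual regularity for strong solutions and may touch (Corollary 12).
- In the elliptic case, we characterize the Dini subdifferential of $\langle g,S(\cdot)\rangle$ at every point and for $g$ of any sign (Theorem 13). This extends the calculus of [HS21] beyond convexity. It also extends strong stationarity for unconstrained distributed controls [MP84, CMWC18] to all VIs considered here, including friction (Corollary 14).

The linear model for our results is the theorem of Dal Maso and Garroni [DMG94] that a relaxed Dirichlet problem is determined by its torsion function. A quantitative version for nested sets is in [Buc00], and qualitative theories for non-linear elliptic problems are in [DML81, DMM97, CG00]. We use Kato's inequality [Kat72] and the test functions of [DMG94]. Comparison with a one-parameter family of special solutions is the idea behind the entropies of [Kru70, AP05], and gluing local subsolutions by a perturbed maximum goes back to [Ric68].

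Section 2 fixes the setting. Section 3 contains the stability theorem and the examples, Section 4 treats derivatives, and Section 5 treats optimality conditions.

## 2 Notation and preliminaries

Let $\Omega\subseteq\mathbb R^d$, $d\ge1$, be a bounded domain. Let $A=-\operatorname{div}(\kappa\nabla\,\cdot)$, where $\kappa(x)$ is a symmetric, bounded, measurable and uniformly positive definite matrix. We treat two cases together:

- the *elliptic case*, with $Q=\Omega$, $L=A$ and $Y=H_0^1(\Omega)$;
- the *parabolic case*, with $Q=\Omega\times(0,T)$, $L=\partial_t+A$ and $Y=L^2(0,T;H_0^1(\Omega))$.

Points of $Q$ are denoted by $x$. We write $H=L^2(Q)$, with inner product $(\cdot,\cdot)$, and
$$a(y,z)=\int_Q\kappa\nabla y\cdot\nabla z,\qquad \|z\|_Y^2=a(z,z),\qquad z^\pm=\max(\pm z,0).$$
The norm of $Y^*$ is $\|\cdot\|_*$. Inequalities between functions hold almost everywhere.

For $0\le m\in L^\infty(Q)$, let $G_mf\in Y$ solve $Lz+mz=f$, with zero initial value in the parabolic case, and put $G=G_0$. These operators preserve non-negativity, $G1$ is bounded, and
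$$G_m-G_{m'}=G_m(m'-m)G_{m'}.\tag{1}$$
In particular, $G_mf$ decreases with $m$ if $f\ge0$. Throughout, $0\le e\in L^\infty(Q)$ is non-zero, and
$$M=\|Ge\|_\infty,\qquad H_e=\{h\in H:\ h=0\text{ on }\{e=0\}\}.$$

For $z\in Y$ and $f\in H$, the inequality $Lz\le f$ is meant in the sense of distributions. In the parabolic case we extend $z$ and $f$ by zero to $t<0$ and require it on $\Omega\times(-\infty,T)$. This encodes the initial condition.

In the parabolic case, $z^\sigma$ denotes convolution in time with a smooth probability density supported in $(0,\sigma)$. Thus $z^\sigma(0)=0$ and $z^\sigma\to z$ in $Y$ as $\sigma\to0$. In the elliptic case we put $z^\sigma=z$. In both cases $Lz^\sigma\in Y^*$. The following standard facts are proved in the appendix.

**Lemma 1.** *Let $f\in H$, and let $z\in Y$ satisfy $Lz\le f$.*

*(i) $\langle Lz^\sigma,\phi\rangle\le(f^\sigma,\phi)$ for all $0\le\phi\in Y$.*

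*(ii) $z\le Gf$. If $z\ge0$, then $\|z\|_Y^2\le(f,z)$.*

*(iii) For fixed $f$, the set of all such $z\ge0$ is relatively compact in $H$.*

In the elliptic case, $H^1$-functions are identified with their quasi-continuous representatives. A non-negative $\xi\in H^{-1}(\Omega)$ is a Radon measure that vanishes on sets of capacity zero. Every $v\in H_0^1(\Omega)$ is $\xi$-integrable, with $\langle\xi,v\rangle=\int v\,d\xi$; see [HS21, Lemma 21].

## 3 Solution operators of pointwise monotone problems

We describe solution operators by an inequality in which the non-linearity no longer appears. Examples follow in Section 3.2.

**Definition 2.** The class $\mathcal S$ consists of all maps $S:H\to H$ with the following property. For all $u,v\in H$, the difference $z=S(u)-S(v)$ belongs to $Y$, and
$$Lz^+\le\chi\,(u-v)\quad\text{for some measurable }\chi\text{ with }\mathbb 1_{\{z>0\}}\le\chi\le\mathbb 1_{\{z\ge0\}}.\tag{2}$$

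For $u\in H$ and $\rho\ne0$ we set
$$S_{u,\rho}(h)=\frac{S(u+\rho h)-S(u)}{\rho}.$$

**Lemma 3.** *(i) Every $S\in\mathcal S$ satisfies*
$$S(u)-S(v)\le G(u-v)^+,\qquad \|S(u)-S(v)\|_Y\le\|u-v\|_*.$$
*In particular, $S$ is isotone.*

*(ii) If $S\in\mathcal S$, then $S_{u,\rho}\in\mathcal S$.*

*(iii) The class $\mathcal S$ is closed under pointwise convergence in $H$. Every sequence in $\mathcal S$ with $S_k(0)=0$ has a subsequence that converges pointwise, strongly in $H$ and weakly in $Y$.*

*Proof.* For (i), apply Lemma 1(ii) to $z^+$ and, exchanging $u$ and $v$, to $z^-$. Assertion (ii) follows from the definition.

Suppose $S_k\to S$ pointwise. The differences $z_k$ are bounded in $Y$ by (i). Along a subsequence, $z_k\to z$ almost everywhere and $\chi_k\to\chi$ weakly-$*$ in $L^\infty(Q)$. Hence (2) passes to the limit.

If $S_k(0)=0$, then $L(S_k(u)^\pm)\le|u|$. By Lemma 1(iii), $(S_k(u))_k$ is relatively compact for each $u$. A diagonal argument and (i) finish the proof. □

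The next lemma says that $Lz\le u-v$ on $\{z>0\}$. Some care is needed, since $z$ may jump in time.

**Lemma 4.** *Let $S\in\mathcal S$, $z=S(u)-S(v)$ and $f=u-v$. If $\phi_\sigma\in Y$ and $0\le\phi_\sigma\le C(z^+)^\sigma$ for a fixed $C$, then*
$$\limsup_{\sigma\to0}\big[\langle Lz^\sigma,\phi_\sigma\rangle-(f,\phi_\sigma)\big]\le0.$$

*Proof.* Let $\chi_+$ and $\chi_-$ be the functions in (2) for $(u,v)$ and $(v,u)$. Write $z_\pm^\sigma=(z^\pm)^\sigma$. By Lemma 1(i), the functionals $\nu_\pm^\sigma=\pm(\chi_\pm f)^\sigma-Lz_\pm^\sigma$ are non-negative. We have
$$\langle\nu_+^\sigma,z_-^\sigma\rangle+\langle\nu_-^\sigma,z_+^\sigma\rangle\le((\chi_+f)^\sigma,z_-^\sigma)-((\chi_-f)^\sigma,z_+^\sigma)-2a(z_+^\sigma,z_-^\sigma),$$
because in the parabolic case the time derivatives contribute $-\int_\Omega z_+^\sigma(T)z_-^\sigma(T)\le0$. The right-hand side tends to zero, since $\chi_+z^-=\chi_-z^+=0$ and $a(z^+,z^-)=0$. Hence $\langle\nu_-^\sigma,z_+^\sigma\rangle\to0$.

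Put $\tilde f=(\chi_++\chi_-)f$, so that $Lz^\sigma=\tilde f^\sigma-\nu_+^\sigma+\nu_-^\sigma$. Then
$$\langle Lz^\sigma,\phi_\sigma\rangle-(f,\phi_\sigma)\le C(|\tilde f^\sigma-f|,z_+^\sigma)+C\langle\nu_-^\sigma,z_+^\sigma\rangle.$$
This tends to zero, because $\tilde f=f$ on $\{z>0\}$. □

### 3.1 Stable determination by one line of loads

**Theorem 5.** *Let $S_1,S_2\in\mathcal S$, $n\ge1$ and $s_j=-1+2j/n$ for $j=0,\dots,n$. If $\|S_1(s_je)-S_2(s_je)\|_\infty\le\varepsilon$ for all $j$, then*
$$\sup_{|u|\le e}\|S_1(u)-S_2(u)\|_\infty\le\frac{10M}{n}+7n^2\varepsilon.\tag{3}$$
*If $\|S_1(se)-S_2(se)\|_\infty\le\varepsilon\le M$ for all $|s|\le1$, then*
$$\sup_{|u|\le e}\|S_1(u)-S_2(u)\|_\infty\le27\,M^{2/3}\varepsilon^{1/3}.\tag{4}$$

*Proof.* Fix $|u|\le e$. Put $D=S_1(u)-S_2(u)$, $\delta=2M/n$, $f_j=u-s_je$ and
$$p_j=S_1(u)-S_1(s_je),\qquad q_j=S_2(s_je)-S_2(u),\qquad c_j=p_j+q_j.$$
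Then $|c_j-D|\le\varepsilon$. The loads belonging to $p_j$ and $q_j$ are $f_j$ and $-f_j$. So $c_j$ is formally a subsolution wherever $p_j$ and $q_j$ are both positive. We glue these local subsolutions together.

*Step 1: The range.* By Lemma 3(i), the map $P=(p_j,q_j)_{j=0}^n$ takes values in the compact convex set $Z\subseteq\mathbb R^{2n+2}$ defined by
$$|p_j|,|q_j|\le2M,\qquad q_0\le0,\qquad p_n\le0,\qquad p_j-p_{j+1}\le\delta,\qquad|c_i-c_j|\le2\varepsilon.$$
Here we use the same letters for the coordinates. Note that $0\in Z$. At every point of $Z$,
$$\min_jc_j\ge5\delta\quad\Longrightarrow\quad p_i\ge2\delta\text{ and }q_i\ge2\delta\text{ for some }i.\tag{5}$$
Indeed, $p_0\ge c_0\ge5\delta$ and $p_n\le0$. The last index $i$ with $p_i\ge2\delta$ therefore has $p_i<3\delta$, and hence $q_i>2\delta$.

*Step 2: A convex gluing function.* Fix $\lambda>2\varepsilon/\delta$ and let $b=5\delta+2\varepsilon$. On $\mathbb R^{2n+2}$ define
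$$U_j=c_j-\lambda\big[(2\delta-p_j)^++(2\delta-q_j)^+\big],\qquad V_j=(p_j-2\delta)^++(q_j-2\delta)^+,$$
$$F=\max(b,U_0,\dots,U_n)+\lambda\sum_iV_i.$$
The identity
$$U_j+\lambda\sum_iV_i=(1+\lambda)c_j-4\lambda\delta+\lambda\sum_{i\ne j}V_i$$
shows that $F$ is convex and piecewise affine. It also shows that, almost everywhere,
$$0\le\partial_{p_i}F,\ \partial_{q_i}F\le1+\lambda,\qquad|\partial_{p_i}F-\partial_{q_i}F|\le\lambda.\tag{6}$$

Suppose that $U_j$ attains the maximum at a point of $Z$. Then $c_j\ge U_j\ge b$, so all $c_i\ge5\delta$. The index $i$ from (5) gives $U_j\ge U_i=c_i\ge c_j-2\varepsilon$. Since $\lambda\delta>2\varepsilon$, this forces $p_j>\delta$ and $q_j>\delta$.

By compactness, the same implication holds in a neighborhood of $Z$. Almost everywhere in this neighborhood, $\partial_{p_i}F=0$ where $p_i\le\delta$, and $\partial_{q_i}F=0$ where $q_i\le\delta$.

Let $F_r$ be a mollification of $F$ with sufficiently small radius $r$. It is smooth and convex and satisfies (6). On $Z$, each of its partial derivatives vanishes where the corresponding coordinate is at most $\delta/2$.

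*Step 3: A global subsolution.* Let $\varphi\ge0$ be a test function, and let $P_\ell$ run through the components of $P$. The chain rule and the convexity of $F_r$ give
$$\big\langle L\big(F_r(P^\sigma)-F_r(0)\big),\varphi\big\rangle\le\sum_\ell\big\langle LP_\ell^\sigma,\ \varphi\,\partial_\ell F_r(P^\sigma)\big\rangle.$$
The map $P^\sigma$ takes values in $Z$, since $Z$ is convex and contains $0$. By Step 2,
$$0\le\varphi\,\partial_\ell F_r(P^\sigma)\le C(P_\ell^\sigma)^+\le C(P_\ell^+)^\sigma.$$
Hence Lemma 4 applies to each term. Up to $o(1)$ as $\sigma\to0$, the sum is at most
$$\sum_j\int_Q\varphi f_j\,(\partial_{p_j}F_r-\partial_{q_j}F_r)(P^\sigma)\le2\lambda(n+1)(e,\varphi),$$
by (6) and $|f_j|\le2e$. Thus $L(F_r(P)-F_r(0))\le2\lambda(n+1)e$. We apply Lemma 1(ii) and let $r\to0$. Since $F(0)=b$, we obtain
$$F(P)\le b+2\lambda(n+1)M.$$

*Step 4: Conclusion.* Where $\min_jc_j<5\delta$, we have $D\le5\delta+\varepsilon$. Elsewhere, (5) gives $D\le c_i+\varepsilon=U_i+\varepsilon\le F(P)+\varepsilon$. Letting $\lambda\downarrow2\varepsilon/\delta=n\varepsilon/M$ yields
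$$D\le10M/n+\big(3+2n(n+1)\big)\varepsilon\le10M/n+7n^2\varepsilon.$$
Exchanging $S_1$ and $S_2$ proves (3). For (4), take $n=\lfloor(M/\varepsilon)^{1/3}\rfloor$ if $\varepsilon>0$, and let $n\to\infty$ if $\varepsilon=0$. □

Thus $n+1$ states determine $S$ on an infinite-dimensional order interval up to an error of $10M/n$, in every dimension. We also obtain a non-linear version of the convergence test recalled in [HS21, Lemma 24].

**Corollary 6.** *(i) Two operators in $\mathcal S$ that agree on $\mathbb Re$ agree on $H_e$.*

*(ii) Let $S_k\in\mathcal S$ with $S_k(0)=0$. If $S_k(se)$ converges in $H$ for all $s\in\mathbb R$, then $S_k(h)$ converges in $H$, and weakly in $Y$, for all $h\in H_e$.*

*(iii) In the elliptic case, if the convergence on $\mathbb Re$ in (ii) is strong in $Y$, then so is the convergence on $H_e$.*

*Proof.* For (i), apply (4) with $\varepsilon=0$ to the positive multiples of $e$. The corresponding order intervals have dense union in $H_e$. For (ii), Lemma 3(iii) provides convergent subsequences, and by (i) all their limits agree on $H_e$.

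For (iii), density allows us to assume $|h|\le se$. Put $\xi_k(v)=v-AS_k(v)$. By (2) and the isotonicity of $S_k$, the map $\xi_k$ is isotone. Hence $\pm\xi_k(h)\le\mu_k:=\xi_k(se)-\xi_k(-se)$, and $\mu_k$ converges strongly in $Y^*$.

Let $D_k=S_k(h)-\lim_lS_l(h)$. Both $D_k$ and $|D_k|$ tend to zero weakly in $Y$. Therefore
$$|a(S_k(h),D_k)|\le|(h,D_k)|+\langle\mu_k,|D_k|\rangle\to0,$$
which gives $\|D_k\|_Y\to0$. □

### 3.2 Applications

In parabolic state equations we fix an initial value $y_0\in H_0^1(\Omega)$.

#### 3.2.1 Application to semilinear PDEs and inclusions

Let $\beta(x,\cdot)$ be monotone graphs in $\mathbb R^2$. Suppose that, for every $u\in H$, the problem
$$Ly+\xi=u\ \text{ in }Q,\qquad\xi(x)\in\beta(x,y(x))\tag{7}$$
has a solution $y=S(u)\in Y$ with $\xi\in H$. An example is the friction law $\beta=\partial|\cdot|$. For $z=S(u)-S(v)$, Kato's inequality and the monotonicity of $\beta$ give
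$$Lz^+\le\mathbb 1_{\{z>0\}}Lz\le\mathbb 1_{\{z>0\}}(u-v).$$
Thus $S\in\mathcal S$. By Lemma 3(iii), pointwise limits of such operators belong to $\mathcal S$ as well.

We call a Carathéodory function $\Phi(x,y)$ *regular* if it is non-decreasing and uniformly Lipschitz in $y$, with $\Phi(\cdot,0)\in H$. For $\beta=\Phi$, problem (7) is uniquely solvable. Regular non-linearities already show that Theorem 5 is sharp.

**Proposition 7.** *(i) Let $\Omega=(-1,1)$, $L=-d^2/dx^2$, $e=1$ and $\bar u(x)=x$. There are $c,C>0$ with the following property. For every $\eta\in(0,1)$ there are two regular non-linearities, concave in $y$, whose solution operators satisfy*
$$\sup_{|s|\le1}\|S_1(s)-S_2(s)\|_\infty\le C\eta^3,\qquad\|S_1(\bar u)-S_2(\bar u)\|_\infty=c\eta.$$

*(ii) For general $L$ and $e$, let $y_0=0$ and $S_1=G_1$. For any loads $u_1,\dots,u_n\in H$ there is a regular non-linearity whose solution operator $S_2$ agrees with $S_1$ at these loads, while*
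$$\sup_{|s|\le1}\|S_1(se)-S_2(se)\|_\infty\ge\frac{\|G_2G_1e\|_\infty}{2n}.$$

*Proof.* (i) Choose a smooth $\psi_1$ with $\psi_1(0)=0$, $0<\psi_1'<1$ and $\psi_1''<0$. Choose $\phi\in C_c^\infty(\mathbb R)$ with $\phi''(0)\ne0$, so small that $\psi_2=\psi_1+\phi''$ is increasing and concave. Let $0\le\theta\le1$ be smooth, non-zero and supported in $I=(-\frac1{40},\frac1{40})$. With $\bar y=G\bar u=(x-x^3)/6$, put
$$\Phi_i(x,y)=\theta(x)\,\eta\,\psi_i\big((y-\bar y(x))/\eta\big).$$
Then $S_1(\bar u)=\bar y$ and $S_2(\bar u)=\bar y+\eta v$, where $v\in H_0^1(\Omega)$ solves $-v''+\theta\psi_2(v)=0$. The function $v$ is non-zero and independent of $\eta$. This gives the second assertion.

For $|s|\le1$, the function $z=S_1(s)-\bar y$ satisfies $|z|\le1$ and
$$-z''+\theta\eta\psi_1(z/\eta)=s-x.$$
The non-linear term has $L^1$-norm at most $1/20$. Hence on $I$ we have
$$z'\le-sx-\tfrac16+\tfrac{x^2}2+\tfrac1{20}\le-\tfrac1{12}.$$
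The equation bounds $z$ in $C^3$ uniformly in $s$ and $\eta$. So $\omega=\theta/(z')^2$, extended by zero outside $I$, is uniformly bounded in $C^2$. The corrector $\zeta=\eta^3\omega\,\phi(z/\eta)$ satisfies
$$\zeta''=\eta\theta\phi''(z/\eta)+\eta^2(2\omega'z'+\omega z'')\phi'(z/\eta)+\eta^3\omega''\phi(z/\eta).$$
The middle term is supported on a set of measure $O(\eta)$. Since $\psi_2$ is Lipschitz, it follows that $S_1(s)+\zeta=S_2(s+r)$ with $\|r\|_{L^1}\le C\eta^3$. Lemma 3(i) gives $|S_1(s)-S_2(s)|\le|\zeta|+G|r|\le C\eta^3$.

(ii) Let $y_i=S_1(u_i)$ and $\Phi(x,y)=y+\min_i|y-y_i(x)|$. Its slopes lie in $[0,2]$, and $S_2(u_i)=y_i$. With $w=G_1e$ and $r_s=\min_i|sw-y_i|$, subtraction of the equations gives
$$S_1(se)-S_2(se)=G_mr_s\ge G_2r_s\qquad\text{for some }0\le m\le2.$$
The mean distance from a point of $[-1,1]$ to a set of $n$ points is at least $1/(2n)$. Hence $\frac12\int_{-1}^1r_s\,ds\ge w/(2n)$, and averaging over $s$ proves the claim. □

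The operators in (i) are $K$-convex by the argument of [HS21, Section 3.2.1]. So convexity does not improve the exponent in (4). By (ii), no other choice of loads, even an adaptive one, improves the rate $1/n$ in (3).

#### 3.2.2 Application to variational inequalities

*Elliptic VIs of the first and second kind.* Let $B:Y\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semi-continuous, with
$$B(y-\phi)+B(\tilde y+\phi)\le B(y)+B(\tilde y)\quad\text{whenever }\phi\in Y,\ 0\le\phi\le(y-\tilde y)^+.\tag{8}$$
Convex functions of a real variable satisfy this inequality. Hence (8) holds for sums of functionals $\int b(x,y(x))\,d\mu$, where $b\ge0$ is convex in $y$ and $\mu$ vanishes on sets of capacity zero. This covers one or two obstacles, thin obstacles, and friction in the domain or on a hypersurface.

Let $y=S(u)$ be the solution of
$$a(y,v-y)+B(v)-B(y)\ge(u,v-y)\quad\text{for all }v\in Y.\tag{9}$$
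Then $S\in\mathcal S$. To see this, let $\tilde y=S(\tilde u)$ and $z=y-\tilde y$. Put $\phi=\min(z^+,\tau\varphi)$ with $\tau>0$ and $0\le\varphi\in C_c^\infty(\Omega)$. Testing the two VIs with $y-\phi$ and $\tilde y+\phi$ gives $a(z,\phi)\le(u-\tilde u,\phi)$. Therefore
$$\int_{\{z>\tau\varphi\}}\kappa\nabla z\cdot\nabla\varphi\le(u-\tilde u,\phi/\tau),$$
and $\tau\to0$ yields (2).

*The bilateral parabolic obstacle problem.* Assume that
$$\begin{gathered}\psi_1,\psi_2\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;L^2(\Omega)),\qquad A\psi_1,A\psi_2\in H,\\ \psi_1\le\psi_2,\qquad\psi_1^+,\psi_2^-\in Y,\qquad\psi_1(0)\le y_0\le\psi_2(0).\end{gathered}\tag{10}$$
The problem is (7), with $\beta(x,\cdot)$ the normal cone of $[\psi_1(x),\psi_2(x)]$. We recall its usual penalization, cf. [BC26, Proposition 4.2]. Let $y_k$ be the solution for the regular non-linearity
$$\Phi^k(x,y)=-k(\psi_1(x)-y)^++k(y-\psi_2(x))^+.\tag{11}$$
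Testing with $(\psi_1-y_k)^+$ and $(y_k-\psi_2)^+$ bounds the two penalty terms in $H$ by $\|u-L\psi_i\|_H$. Hence $y_k$ is bounded in $Y\cap H^1(0,T;L^2(\Omega))$, and so relatively compact in $H$. Every accumulation point solves (7), whose solution is unique. Thus the penalized solution operators converge pointwise to $S$, and $S\in\mathcal S$.

## 4 Derivatives of solution operators

For $S\in\mathcal S$ and $u\in H$, let $W_+(u)$ and $W_-(u)$ be the sets of accumulation points in $H$ of
$$S_{u,\rho}(e)=\frac{S(u+\rho e)-S(u)}\rho$$
as $\rho\downarrow0$ and $\rho\uparrow0$, respectively. By Lemma 3, both sets are non-empty, and each is a singleton exactly when the corresponding one-sided derivative exists. Their elements satisfy
$$w\in Y,\qquad0\le w\le Ge,\qquad Lw\le e.\tag{12}$$
Unless stated otherwise, derivatives are taken in the norm of $H$. The difference quotients then also converge weakly in $Y$. Since $S$ is Lipschitz, directional derivatives are derivatives in the sense of Hadamard.

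**Theorem 8.** *Let $S\in\mathcal S$ and $u\in H$.*

*(i) The derivative $S'(u;h)$ exists for all $h\in H_e$ if and only if it exists for $h=e$ and $h=-e$.*

*(ii) In that case, $S'(u;\cdot)$ is linear on $H_e$ if and only if $S'(u;-e)=-S'(u;e)$.*

*(iii) In the elliptic case, (i) also holds for derivatives in the norm of $H_0^1(\Omega)$.*

*Proof.* If $S'(u;\pm e)$ exist, then $S_{u,\rho}(se)$ converges for every $s$ as $\rho\downarrow0$. Corollary 6 gives (i) and (iii).

For the non-trivial direction of (ii), let $R\in\mathcal S$ be a pointwise limit of $S_{u,\rho_k}$ with $\rho_k\downarrow0$. Then $R=S'(u;\cdot)$ on $H_e$, and $R(se)=sw$ for all $s\in\mathbb R$, where $w=S'(u;e)$. The operator $R_{se,1}$ agrees with $R$ on $\mathbb Re$. Corollary 6(i) therefore gives
$$R(h+se)=R(h)+sw\qquad\text{for all }h\in H_e.$$
This in turn says that $R_{h,1}$ agrees with $R$ on $\mathbb Re$. A second application of Corollary 6(i) yields $R(h+h')=R(h)+R(h')$ on $H_e$. A continuous additive map is linear. □

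**Corollary 9.** *Let $S\in\mathcal S$. For every $u\in H$ and almost every $s\in\mathbb R$, the operator $S$ is Gâteaux differentiable at $u+se$ along $H_e$. In the elliptic case this holds in the norm of $H_0^1(\Omega)$.*

*Proof.* The curve $s\mapsto S(u+se)-S(u)$ is Lipschitz in the Hilbert space $Y$, hence differentiable almost everywhere. Now apply Theorem 8. □

Monotonicity and convexity alone do not imply these statements. The map $(u_1,u_2)\mapsto\max(u_1,u_2)$ is linear along the diagonal and differentiable at none of its points.

Moreover, directional differentiability can fail in $\mathcal S$. Take $\Phi(y)=y(2+\sin\log|y|)$ and $y_0=0$. Then $S_{0,\rho}(e)$ is periodic in $\log\rho$, and its equation shows that it is not constant.

### 4.1 Application to elliptic problems

A *capacitary measure* is a non-negative, possibly infinite Borel measure that vanishes on sets of capacity zero. We use the following result of [DMG94]. For every $0\le w\in H_0^1(\Omega)$ with $Aw\le1$, there is a capacitary measure $m$ such that $w$ minimizes
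$$\tfrac12a(z,z)+\tfrac12\int z^2\,dm-(1,z)\quad\text{over }z\in H_0^1(\Omega).$$

**Theorem 10.** *In the elliptic case, let $S\in\mathcal S$, and suppose that $w_\pm=\pm S'(u;\pm1)$ exist. Let $m_\pm$ be capacitary measures associated with $w_\pm$. Then, for every $h\in H$, the derivative $S'(u;h)$ is the unique minimizer over $H_0^1(\Omega)$ of*
$$\tfrac12a(z,z)+\tfrac12\int(z^+)^2\,dm_++\tfrac12\int(z^-)^2\,dm_--(h,z).$$

*Proof.* The measures exist by (12). The sum of the two integrals is convex and satisfies (8). It is lower semi-continuous by Fatou's lemma, because convergent sequences in $H_0^1(\Omega)$ have subsequences converging quasi-everywhere. Hence the minimizer $R(h)$ defines an operator $R\in\mathcal S$ with $R(0)=0$.

For $s\ge0$, we have $R(s)\ge0$. So $R(s)$ minimizes $\frac12a(z,z)+\frac12\int z^2dm_+-(s,z)$ among non-negative functions. This gives $R(s)=sw_+$, and likewise $R(-s)=-sw_-$.

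By Theorem 8 and Lemma 3, $S'(u;\cdot)$ exists and belongs to $\mathcal S$. It agrees with $R$ on the constants, hence everywhere by Corollary 6(i). □

### 4.2 Application to bilateral obstacle problems

If the non-linearity is the sum of a concave and a convex part, $S$ need not be convex or concave. Along a positive line, however, the secant slopes of the two parts are still monotone. By Theorem 8 this is enough.

**Theorem 11.** *Let $S$ be a pointwise limit in $H$ of solution operators for non-linearities $\Phi_1^k+\Phi_2^k$, where $\Phi_1^k$ is regular and concave and $\Phi_2^k$ is regular and convex. Then $S'(u;h)$ exists for all $u,h\in H$.*

*Proof.* Write $w_\rho=S_{u,\rho}(1)$. We claim that
$$\sum_{i=1}^{N}|w_{\rho_i}-w_{\rho_{i-1}}|\le2\,G1\qquad\text{whenever }0<\rho_0<\dots<\rho_N.\tag{13}$$
This inequality passes to pointwise limits, so we may assume that $S$ belongs to a single sum $\Phi_1+\Phi_2$.

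Let $m_i^\rho$ be the secant slope of $\Phi_i$ between $S(u)$ and $S(u+\rho)$. Where these two values coincide, take the right derivative. Since $S$ is isotone, $m_1^\rho$ decreases and $m_2^\rho$ increases with $\rho$. With $m^\rho=m_1^\rho+m_2^\rho$, we have $w_\rho=G_{m^\rho}1$. For $r<\rho$, identity (1) and $m^\rho\ge m_i^\rho\ge0$ give
$$\begin{aligned}|w_\rho-w_r|&\le G_{m^\rho}\big(|m^r-m^\rho|\,G_{m^r}1\big)\\&\le G_{m_1^\rho}\big((m_1^r-m_1^\rho)G_{m_1^r}1\big)+G_{m_2^\rho}\big((m_2^\rho-m_2^r)G_{m_2^r}1\big)\\&=(G_{m_1^\rho}-G_{m_1^r})1+(G_{m_2^r}-G_{m_2^\rho})1.\end{aligned}$$
Both terms telescope, which proves (13).

By (13), $w_\rho$ converges in $L^1(Q)$ as $\rho\downarrow0$. Since $0\le w_\rho\le G1$, it also converges in $H$. So $S'(u;1)$ exists. The operator $-S(-\,\cdot)$ satisfies the same hypotheses, so $S'(u;-1)$ exists too. Theorem 8 with $e=1$ finishes the proof. □

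The penalty terms (11) have the required form. This proves the following.

**Corollary 12.** *Under (10), the solution operator of the bilateral parabolic obstacle problem is Hadamard directionally differentiable from $L^2(Q)$ to $L^2(Q)$ at every point. Its difference quotients converge weakly in $L^2(0,T;H_0^1(\Omega))$.*

## 5 Optimality conditions without convexity

Until Section 5.1, we consider the elliptic case with $e=1$. For $g\in H^{-1}(\Omega)$, let $D^*S(u)(g)$ be the set of all $p\in H$ with
$$(p,h)\le\liminf_{\rho\downarrow0}\langle g,S_{u,\rho}(h)\rangle\qquad\text{for all }h\in H.$$
This is the Dini subdifferential. If $S$ is $K$-convex and $g\ge0$, it is the subdifferential of [HS21, Definition 8].

The sets $W_\pm(u)$ characterize it, whether or not $S$ is directionally differentiable. Recall from (12) that $1-Aw$ is a non-negative measure for $w\in W_\pm(u)$.

**Theorem 13.** *In the elliptic case, let $S\in\mathcal S$, $u\in H$ and $g\in H^{-1}(\Omega)$. Then $p\in D^*S(u)(g)$ if and only if $p\in H_0^1(\Omega)$ and, for all $0\le\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$,*
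$$\begin{aligned}\int p\varphi\,d(1-Aw)&\le\langle g-Ap,w\varphi\rangle&&\text{for all }w\in W_+(u),\\ \int p\varphi\,d(1-Aw)&\ge\langle g-Ap,w\varphi\rangle&&\text{for all }w\in W_-(u).\end{aligned}\tag{14}$$

*Proof. Step 1: Preparation.* Call $R$ a *blow-up* if it is a pointwise limit of $S_{u,\rho_k}$ for some $\rho_k\downarrow0$. By Lemma 3, $p\in D^*S(u)(g)$ holds if and only if
$$(p,h)\le\langle g,R(h)\rangle\qquad\text{for all blow-ups }R\text{ and all }h\in H.\tag{15}$$
Each blow-up extends continuously to a map $H^{-1}(\Omega)\to Y$. Put $\xi(h)=h-AR(h)$. Then $\xi(0)=0$, and $\xi$ is isotone on $H$, as in the proof of Corollary 6. Lemma 4 gives
$$\langle\xi(h)-\xi(h'),\phi\rangle\ge0\quad\text{if }\phi\in Y,\ 0\le\phi\le C(R(h)-R(h'))^+.\tag{16}$$
This extends to $h,h'\in H^{-1}(\Omega)$. Indeed, approximate them by $h_k,h_k'\in H$ and test with $\min(\phi,C(R(h_k)-R(h_k'))^+)$.

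*Step 2: Necessity.* Assume (15). Then $(p,h)\le\|g\|_*\|h\|_*$. So $p\in Y$, and (15) extends to $h\in H^{-1}(\Omega)$. Given $w\in W_+(u)$, choose a blow-up with $R(1)=w$, and put $\nu=\xi(1)=1-Aw$.

Let $\psi\in H^1(\Omega)$ with $0\le\psi\le1$, and define
$$h=A(w\psi)+\psi\nu\in H^{-1}(\Omega),\qquad z=R(h),\qquad D=z-w\psi.$$
Then $AD=\psi\nu-\xi(h)$. We have
$$0\le D^+-(z-w)^+\le z^+,\qquad0\le D^--z^-\le(w-z)^+.$$
Comparing $h$ with the loads $0$ and $1$ in (16) therefore yields
$$\langle\xi(h),D^+\rangle\ge\int(z-w)^+d\nu,\qquad\langle\xi(h),D^-\rangle\le\int(D^--z^-)\,d\nu.$$
Consequently,
$$\|D\|_Y^2\le\int\big[\psi D-(z-w)^++D^--z^-\big]\,d\nu.$$
The integrand is non-positive where $\psi\in\{0,1\}$, and at most $|D|$ elsewhere. Hence $\|D\|_Y\le\|\nu_\psi\|_*$, where $\nu_\psi$ is the restriction of $\nu$ to $\{0<\psi<1\}$. Inserting $h$ into (15) gives
$$\int p\psi\,d\nu\le\langle g-Ap,w\psi\rangle+\|g\|_*\|\nu_\psi\|_*.\tag{17}$$

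To prove (14), we may assume $0\le\varphi\le1$. Put $\psi_i=\min((N\varphi-i)^+,1)$ for $i=0,\dots,N-1$. These functions have mean $\varphi$, and the sets $\{0<\psi_i<1\}$ are disjoint. Since $G=A^{-1}$ preserves non-negativity,
$$\sum_i\|\nu_{\psi_i}\|_*^2=\sum_i\langle\nu_{\psi_i},G\nu_{\psi_i}\rangle\le\langle\nu,G\nu\rangle=\|\nu\|_*^2.$$
Averaging (17) over $i$ thus gives the first line of (14), with an error of at most $N^{-1/2}\|g\|_*\|\nu\|_*$. Now let $N\to\infty$.

For $w\in W_-(u)$, choose a blow-up with $R(-1)=-w$. The same argument applied to $-R(-\,\cdot)$, $-p$ and $-g$ gives the second line.

*Step 3: Sufficiency.* Assume (14), and let $R$ be a blow-up. The set of blow-ups is invariant under $R\mapsto R_{0,\rho}$ for $\rho>0$, and bounded functions are dense in $H$. So it suffices to prove (15) for $|h|\le1$.

With $s_j=-1+2j/n$ and $\delta=2M/n$, put
$$z=R(h),\qquad\bar\xi=\xi(h),\qquad k_j=R(s_j),\qquad\xi_j=\xi(s_j),\qquad d_j=k_{j+1}-k_j.$$
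Then $k_0\le z\le k_n$ and $0\le d_j\le\delta$. For $s_j\ne0$, the function $k_j/s_j$ belongs to $W_+(u)$ or $W_-(u)$, according to the sign of $s_j$. Thus (14) gives
$$\int p\varphi\,d\xi_j\le\langle g-Ap,k_j\varphi\rangle\qquad\text{for all }j\text{ and all admissible }\varphi.\tag{18}$$
The functionals $\bar\xi$ and $\xi_j$ lie between $\xi(-1)\le0$ and $\xi(1)\ge0$. They are therefore signed Radon measures, with $|\bar\xi-\xi_j|\le\mu:=\xi(1)-\xi(-1)$. Testing (16) with $\varphi\,(z-k_j)^\pm$, where $0\le\varphi\in C_c^\infty(\Omega)$, shows that
$$\bar\xi\ge\xi_j\ \text{ on }\{z>k_j\},\qquad\bar\xi\le\xi_j\ \text{ on }\{z<k_j\}.\tag{19}$$

We combine the inequalities (18) by a partition of unity. Fix $\gamma>0$ and $0<\tau\le\delta/n$, and let $\zeta=z+\gamma p$. For $0\le j<n$ put
$$N_j=\min\big((\zeta-k_j-j\tau)^+,\,d_j+\tau\big),\qquad\theta_j=\frac{N_j}{d_j+\tau}.$$
Set $\theta_{-1}=1$, $\theta_n=0$ and $\varphi_j=\theta_{j-1}-\theta_j$. The functions $\varphi_0,\dots,\varphi_n$ are non-negative, belong to $H^1(\Omega)\cap L^\infty(\Omega)$, and sum to $1$.

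Where $\varphi_j>0$, we have $k_j>\zeta-2\delta$ if $j<n$, and $k_j<\zeta+\delta$ if $j>0$. By (19) and $\xi_0\le\bar\xi\le\xi_n$, the measure $p\varphi_j(\bar\xi-\xi_j)$ is therefore non-positive on $\{\gamma|p|\ge2\delta\}$. Summing (18) with $\varphi=\varphi_j$ gives
$$\langle\bar\xi,p\rangle\le\langle g-Ap,v_\tau\rangle+\int_{\{\gamma|p|<2\delta\}}|p|\,d\mu,\tag{20}$$
where
$$v_\tau=\sum_j\varphi_jk_j=k_0+\sum_{j<n}\theta_jd_j.$$

Since $|\nabla(\theta_jd_j)|\le|\nabla N_j|+|\nabla d_j|$, the functions $v_\tau$ stay bounded in $Y$ as $\tau\to0$. They converge pointwise, and hence weakly, to
$$v^\gamma=\max\big(R(-1),\min(z+\gamma p,R(1))\big),$$
which does not depend on $n$. In (20) we let $\tau\to0$, then $n\to\infty$, and then $\gamma\to0$. The integral vanishes by dominated convergence, and $v^\gamma\rightharpoonup z$ in $Y$. We obtain
$$\langle h-Az,p\rangle\le\langle g-Ap,z\rangle.$$
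By the symmetry of $A$, this is (15). □

Now let $J:H\to\mathbb R$ be Fréchet differentiable and $\alpha>0$, and consider
$$\text{minimize}\quad j(u)=J(S(u))+\frac\alpha2\|u\|_H^2\quad\text{over }u\in H.\tag{21}$$
We call $u$ *stationary* if $\liminf_{\rho\downarrow0}(j(u+\rho h)-j(u))/\rho\ge0$ for all $h\in H$. Every local minimizer is stationary.

**Corollary 14.** *In the elliptic case, let $S\in\mathcal S$, for instance the solution operator of any VI (9) satisfying (8). Then $u$ is stationary for (21) if and only if $p=-\alpha u$ belongs to $H_0^1(\Omega)$ and satisfies (14) with $g=J'(S(u))$.*

*Proof.* Since $S$ is Lipschitz, the difference quotient of $j$ equals $(g,S_{u,\rho}(h))+\alpha(u,h)+o(1)$. So stationarity means $-\alpha u\in D^*S(u)(g)$, and Theorem 13 applies. □

For $\varphi\in C_c^\infty(\Omega)$, the conditions (14) read
$$\pm\Big(-\operatorname{div}\big(\kappa(w\nabla p-p\nabla w)\big)+p-wg\Big)\le0\qquad\text{for }w\in W_\pm(u).$$
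As an illustration, take a regular $\Phi$ with one-sided derivatives $m_\pm$ at the state. Then $W_\pm(u)=\{G_{m_\pm}1\}$, and after cancelling $w>0$ the conditions become
$$Ap+m_+p\le g\le Ap+m_-p.$$
This is the form of the conditions in [CMWC18] and [HS21, Theorem 11].

### 5.1 Application to random loads

We return to the general elliptic or parabolic setting. For random elliptic obstacle problems with general data and risk measures, weak and C-stationarity conditions are derived in [AGHS22, Alp26]. For expected costs, one scalar parameter with a density gives the classical condition, for every pointwise monotone law and with control constraints.

**Corollary 15.** *Let $S\in\mathcal S$, and let $X$ be a bounded real random variable with a density. Let $J:H\to\mathbb R$ be Fréchet differentiable and Lipschitz on bounded sets. Then $u\mapsto\mathbb E\,J(S(u+Xe))$ is Gâteaux differentiable at every point of $H_e$. Any local minimizer $u$ of $\mathbb E\,J(S(u+Xe))+\frac\alpha2\|u\|_H^2$ over a convex set $U_{\rm ad}\subseteq H_e$ satisfies*
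$$\mathbb E\big(J'(S(u+Xe)),\,S'(u+Xe)(v-u)\big)+\alpha(u,v-u)\ge0\qquad\text{for all }v\in U_{\rm ad},$$
*where $S'(u+Xe)$ is almost surely a bounded linear operator on $H_e$.*

*Proof.* For each fixed $u$, Corollary 9 gives Gâteaux differentiability at $u+Xe$ almost surely. The difference quotients are uniformly bounded, so dominated convergence applies. □

## 6 Conclusion

For scalar elliptic and parabolic problems with a pointwise monotone non-linearity, one positive line of loads determines the solution operator, with the optimal Hölder exponent $1/3$. The same line decides differentiability. In the elliptic case it also determines the subdifferential that [HS21] computed under convexity. Convexity remains what makes stationarity sufficient for global optimality, and we make no such claim here. Non-linearities acting on the gradient are not covered, and a parabolic version of Theorem 13 is left open.

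## A Appendix

*Proof of Lemma 1.* (i) Convolution with a non-negative kernel supported in $(0,\sigma)$ preserves the distributional inequality. Non-negative test functions are dense in the non-negative cone of $Y$.

(ii) Apply (i) to $v=z-Gf$, which satisfies $Lv\le0$, and test with $(v^\sigma)^+$. The time derivative contributes a non-negative term, so $(v^\sigma)^+=0$. If $z\ge0$, testing (i) with $z^\sigma$ gives $\|z^\sigma\|_Y^2\le(f^\sigma,z^\sigma)$. In both statements let $\sigma\to0$.

(iii) By (ii), the set is bounded in $Y$. This settles the elliptic case. In the parabolic case, fix $0\le\phi\in H_0^1(\Omega)$ and put
$$\gamma_z(t)=\int_\Omega z(t)\phi,\qquad b_z(t)=\int_0^t\!\!\int_\Omega\big(f\phi-\kappa\nabla z\cdot\nabla\phi\big).$$
The functions $b_z$ are bounded in $H^1(0,T)$. The functions $\gamma_z-b_z$ are non-increasing and lie between $-b_z$ and $0$. By the theorems of Arzelà–Ascoli and Helly, the $\gamma_z$ form a relatively compact set in $L^2(0,T)$.

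Splitting $\phi$ into its positive and negative parts extends this to the Dirichlet eigenfunctions of $A$. So the projections of our set onto the first $N$ eigenfunctions are relatively compact in $H$. The remainders have norm at most $\lambda_{N+1}^{-1/2}\|z\|_Y$, where $\lambda_N\to\infty$ are the eigenvalues. □
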